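# Superbosonization with a subset of the invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superbosonization replaces all scalar products of a set of $N$-component supervectors by one supermatrix. We ask what happens if only the products on the sites and edges of a graph are kept. For chordal graphs, with orthogonal or unitary symmetry, we construct an exact formula with a local weight. It holds as soon as $N$ is at least the number of commuting vectors in each clique. Its Fermi-Fermi domain is built from circles and balls and has a boundary. For unitary symmetry, and weights containing the $N$-th power of a rational function, we prove two converses. No such formula exists on a non-chordal graph. If fermions are present, their domain can be a closed cycle only for disjoint unions of complete graphs. Finally, a linear family of Hermitian fermion bilinears containing the identity can be bosonized with an inverse power of a polynomial exactly when it is a Jordan algebra.

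## 1 Introduction

The superbosonization formula [1, 2, 3] turns an integral over commuting and anticommuting $N$-vectors into an integral over the supermatrix $Q$ of their scalar products. The Bose-Bose block becomes a positive matrix. The nilpotent Fermi-Fermi block becomes a point of a circular ensemble, and the last step of Sommers' proof [1] uses that this manifold has no boundary. The formula has since been modified for small $N$ [3, 4] and interpreted through Riesz superdistributions [5]. All these versions keep every scalar product of the vectors being bosonized.

Often the integrand contains only a few of them. In a chain of random $N\times N$ blocks with deterministic hopping, only neighbouring vectors are multiplied. The hopping destroys the local gauge invariance, so one cannot superbosonize site by site. Applied to the whole chain, the formula of [1] has a nonlocal weight and requires $N$ to grow with the length. We therefore ask: *which subsets of the invariants can be superbosonized by themselves, and what replaces the circular ensemble?*

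Without anticommuting variables, our formula is the hyper Wishart law of Dawid and Lauritzen [6], see also [7]. The new point is the Fermi-Fermi sector. We construct its domain by a fermionic counterpart of the Bartlett decomposition of a Wishart matrix, and we prove that its boundary cannot be avoided.

We borrow the rotation of the commuting vectors from [1], and the block coordinates of Section 4 from [7]. The obstruction for non-chordal graphs reduces to the non-rationality of a maximum likelihood estimator, studied in [8]. In Theorem 4 the existence part is a consequence of [9], and our contribution is the necessity. Related rigidity questions for Legendre transforms are treated in [10, 11]. We do not treat the symplectic group.

## 2 Superbosonization formula on a graph

Let $G$ be a finite graph. Each site $i$ carries an anticommuting $N\times p$ matrix $\zeta_i$ and a commuting $N\times q$ matrix $\Phi_i$, with $p+q\ge1$. For the group $U_N$ ($\beta=2$), $\Phi$ is complex and $\zeta^\dagger$ consists of independent generators. For $O_N$ ($\beta=1$), $\Phi$ is real, the dagger is the transpose, and $p$ is even. With $\Psi_i=(\zeta_i,\Phi_i)$ we retain only the blocks

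$$Q_{ij}=\Psi_i^\dagger\Psi_j=\begin{pmatrix}A&\sigma^\dagger\\ \sigma&B\end{pmatrix}_{ij}\quad(i=j\text{ or }i\sim j),\qquad I_N[F]=\int D\Psi\,F(Q).\tag{1}$$

A *clique* $K$ is a set of mutually adjacent sites. It carries a full supermatrix $Q_K$, with $p_K$ fermionic and $q_K$ bosonic rows. Put

$$\operatorname{Sdet}Q_K=\frac{\det B_K}{\det(A_K-\sigma_K^\dagger B_K^{-1}\sigma_K)},\qquad M_K=\frac\beta2(N+p_K-q_K+1)-1.\tag{2}$$

For $\beta=1$ the square root of the denominator is a Pfaffian.

Let $\mathcal P$ be the open cone of those $B$ for which every $B_K$ is positive definite. Throughout, $F$ is a polynomial in the odd entries with continuous coefficients. These are entire in $A$ and decrease faster than any power of $B\in\overline{\mathcal P}$, locally uniformly in $A$.

The graph is *chordal* if every cycle of length at least four has a chord. We use the following standard facts about such graphs [12].

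- The sites can be numbered, starting with any clique, so that the earlier neighbours of each site $i$ form a clique $K_i$.
- The maximal cliques can be ordered as $C_1,\dots,C_k$, starting with any of them, so that each separator $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$, $j\geq2$, lies in an earlier $C_i$. We put $S_1=\emptyset$.
- For any such choices, and any invertible function $f$ of cliques with $f(\emptyset)=1$, one has $\prod_i f(K_i\cup i)/f(K_i)=\prod_j f(C_j)/f(S_j)$.

**Theorem 1.** *Let $\beta=1$ or $2$, let $G$ be chordal, and let $N\ge q_K$ for every clique $K$. Then*

$$I_N[F]=\mathcal N\int_{\mathcal D}DQ\ \prod_{j=1}^k\frac{(\operatorname{Sdet}Q_{C_j})^{M_{C_j}}}{(\operatorname{Sdet}Q_{S_j})^{M_{S_j}}}\ F(Q).\tag{3}$$

*Here $DQ$ is the flat form in the retained entries. The domain $\mathcal D$ is independent of $N$ and is parametrized by (4)–(6). In these parameters the right side is the absolutely convergent integral (9).*

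**The domain.** A *flavour* $v$ is a column $\psi$ of some $\Psi_i$ together with the row $\bar\psi=\psi^\dagger$. There is one exception: for $\beta=1$ an anticommuting flavour is a pair of columns $\psi,\tilde\psi$, and $\bar\psi=\tilde\psi^T$. We normalize flat measures by $\int D\psi\,e^{-\bar\psi\psi}=1$ for commuting flavours and by $\int D\psi\,e^{\bar\psi\psi}=1$ for anticommuting ones.

Number the sites as above, and the flavours within each site arbitrarily. Let $K=K(v)$ be the set of earlier flavours on the site of $v$ or on adjacent sites. All entries of $Q_K$ are retained, and we use the notation (2) for such sets too.

We build $Q$ one flavour at a time. Suppose $Q_K$ is already built, and put

$$\xi=B_K^{-1/2}\sigma_K,\qquad \xi^\dagger=\sigma_K^\dagger B_K^{-1/2},\qquad A'=A_K-\xi^\dagger\xi,\qquad n=N-q_K .$$

The new entries, which stand for $\bar\psi\psi$, $\Psi_K^\dagger\psi$ and $\bar\psi\Psi_K$, are

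$$Q_{vv}=\bar yy+s,\qquad Q_{Kv}=\begin{pmatrix}\xi^\dagger y+\tau\\ B_K^{1/2}y\end{pmatrix},\qquad Q_{vK}=\bigl(\bar y\xi+\bar\tau,\ \bar yB_K^{1/2}\bigr).\tag{4}$$

Here $y$ is a flavour of the same kind as $\psi$, but with $q_K$ components. For commuting $v$ we take a column $\eta$ of $p_K$ new Grassmann generators, with $\bar\eta=\eta^\dagger$, and set

$$s=r,\qquad \tau=\sqrt r\,\eta,\qquad\bar\tau=\sqrt r\,\bar\eta,\qquad r>0.\tag{5}$$

For anticommuting $v$ we take a point $a$ of the unit circle and a point $z$ of the closed unit ball of $\mathbb C^{p_K}$, with conjugate row $\bar z$, and set

$$s=a\,(1-|z|^2),\qquad\tau=A'z,\qquad\bar\tau=-a\bar z.\tag{6}$$

Thus $B$ has no nilpotent part and runs over $\mathcal P$. The numerical part of $A$ is a polynomial image of a product of circles and balls.

**The measure.** For commuting $v$ put $m=\beta(n+p_K)/2-1$ and

$$d\rho_v=\frac{r^{\beta n/2-1}dr}{\Gamma(m+1)}\ D\eta\ \frac{(1-\bar\eta A'^{-1}\eta)^m}{\int D\eta\,e^{-\bar\eta A'^{-1}\eta}}.\tag{7}$$

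We shall see that the last fraction is a polynomial in $A'$. For anticommuting $v$ put

$$d\rho_v=(n+p_K)!\ \frac{da}{2\pi i\,a^{n+1}}\ \frac{d^{2p_K}z}{\pi^{p_K}}.\tag{8}$$

Then (3) reads

$$I_N[F]=\int\prod_v\bigl(Dy_v\,d\rho_v\bigr)\,F(Q).\tag{9}$$

Up to a sign and the normalization of $DQ$, the constant $\mathcal N$ is the product of the factors $1/\Gamma(m+1)$ and $(n+p_K)!$.

**Examples.** Take the chain $1-2-3$ with $\beta=2$, $p=1$, $q=0$, and start at site $2$. Then

$$A_{22}=a_2,\quad A_{2j}=a_2z_j,\quad A_{j2}=-a_j\bar z_j,\quad A_{jj}=a_j(1-|z_j|^2)\qquad(j=1,3).$$

The formula becomes $I_N[F]=N!\,(N+1)!^2\,\langle(a_1a_2a_3)^{-N}F\rangle$, with the uniform average over three circles and two discs.

Next let $G$ be a tree and $H=h\otimes1_N+\bigoplus_iV_i$. Here $h$ is a real symmetric matrix supported on $G$, and the $V_i$ are independent GUE matrices with entries of variance $g$. Let $p=q$, and let the diagonal supermatrix $E$ contain the energies, the bosonic ones in the upper half plane. The averaged ratio of $p$ by $q$ characteristic polynomials of $H$ is $I_N[F]$ with

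$$F=\exp\Bigl(i\sum_i\operatorname{Str}EQ_{ii}-i\sum_{i,j}h_{ij}\operatorname{Str}Q_{ij}-\frac g2\sum_i\operatorname{Str}Q_{ii}^2\Bigr),$$

where $\operatorname{Str}Q=\operatorname{Tr}B-\operatorname{Tr}A$. The weight in (3) is

$$\prod_{i\sim j}(\operatorname{Sdet}Q_{\{i,j\}})^N\ \prod_i(\operatorname{Sdet}Q_{ii})^{N(1-\deg i)}.$$

This is an exact supermatrix theory with nearest-neighbour action. It holds for $N\ge2q$, however large the tree.

**Converse statements.** What makes superbosonization useful for saddle-point calculations is the form

$$I_N[F]=c_N\int_{\mathcal D}DQ\ J(Q)^N\,\omega(Q)\,F(Q)\qquad\text{for all }F\text{ and all large }N,\tag{10}$$

with $\mathcal D$, $J$ and $\omega$ independent of $N$. We require $J=u_1/u_2$, where $u_1,u_2$ are even polynomials which are not nilpotent. Whatever $\mathcal D$ and $\omega$ are, (10) implies

$$I_{N+1}[u_2F]=b_N\,I_N[u_1F]\qquad\text{for all }F\text{ and all large }N,\tag{11}$$

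with constants $b_N$.

**Theorem 2.** *Let $\beta=2$. A relation (11) exists if and only if $G$ is chordal. The same therefore holds for a formula (10).*

Call a formula (10) *closed* if it has the following properties, as the unitary formula of [1] does.

- The domain is $\Gamma\times\mathcal P$, where $\Gamma$ is a compact cycle in the complex space of the retained entries of $A$. The real dimension of $\Gamma$ is the number of these entries.
- The function $\omega$ is rational, and $J^N\omega$ has no poles on the domain for large $N$.

**Theorem 3.** *Let $\beta=2$ and $p\ge1$. A closed formula exists if and only if every connected component of $G$ is complete.*

The last statement goes beyond graphs. Take $\beta=2$, $q=0$ and a single $N\times p$ matrix $\zeta$. Let $W$ be any real linear space of Hermitian $p\times p$ matrices containing $1$. Let $\pi_W$ be the orthogonal projection onto $W_{\mathbb C}$ for the trace form. We retain only the invariants $A=\pi_W(\zeta^\dagger\zeta)$.

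**Theorem 4.** *The following are equivalent.*

*(a) There are a polynomial $R$ on $W_{\mathbb C}$, a complex measure $\mu$ with compact support in $\{R\ne0\}$, and constants $c_N$, such that $\int D\zeta\,F(A)=c_N\int R^{-N}F\,d\mu$ for all entire $F$ and all large $N$.*

*(b) $W$ is a Jordan algebra, that is, $x\in W$ implies $x^2\in W$.*

*In this case $\mu$ can be chosen as the invariant measure on a product of COE, CUE and CSE manifolds and Lie spheres $(S^1\times S^d)/\mathbb Z_2$.*

## 3 Proof of the formula

We begin with one flavour $\psi_1$ having $n$ components, in the presence of an anticommuting $n\times p_K$ matrix $\zeta_1$ only. With $A'=\zeta_1^\dagger\zeta_1$ we claim

$$\int D\psi_1\ f(\bar\psi_1\psi_1,\ \zeta_1^\dagger\psi_1,\ \bar\psi_1\zeta_1)=\int d\rho_v\ f(s,\tau,\bar\tau).\tag{12}$$

**A commuting flavour, $n\ge1$.** Write $\psi_1=\sqrt r\,e$ with a unit vector $e$. The measure becomes $r^{\beta n/2-1}dr/\Gamma(\beta n/2)$ times the average over $e$. At fixed $r$ it suffices to test $f=e^\ell$, where $\ell=\alpha\eta+\bar\eta\gamma$ has odd sources $\alpha,\gamma$, and $\gamma=0$ if $\beta=1$. Put

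$$\kappa=\alpha A'\gamma\quad(\beta=2),\qquad\kappa=-\tfrac14\alpha A'\alpha^T\quad(\beta=1).$$

With $\eta=\zeta_1^\dagger\psi_1$, the Gaussian average of $e^\ell$ over $\psi_1$ is $e^\kappa$. Dividing each homogeneous term by the corresponding radial moment gives the average over the sphere:

$$\frac{\langle e^\ell\rangle_{\eta=\zeta_1^\dagger e}}{\Gamma(\beta n/2)}=\sum_k\frac{\kappa^k}{k!\,\Gamma(\beta n/2+k)}.\tag{13}$$

Now let $A'$ be any invertible matrix, antisymmetric if $\beta=1$, and put $w=\bar\eta A'^{-1}\eta$. Completing the square gives

$$\frac{\int D\eta\,e^{-tw+\ell}}{\int D\eta\,e^{-w}}=t^{\beta p_K/2}e^{\kappa/t}.$$

Multiply by $e^t\,t^{-m-1}dt/2\pi i$ and integrate along Hankel's contour. On the left, $e^{-tw}$ turns into $(1-w)^m/\Gamma(m+1)$. The right side turns into the sum in (13), because $m+1-\beta p_K/2=\beta n/2$.

So all $\eta$-moments of the last fraction in (7) are polynomials in $A'$, and hence so are its coefficients. We may therefore substitute the nilpotent matrix $\zeta_1^\dagger\zeta_1$ for $A'$. This proves (12).

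**An anticommuting flavour, $n\ge0$.** Here $f$ is entire, and it suffices to take $f=\exp(xs+\alpha\tau+\bar\tau\gamma)$ with numerical sources. Completing the square, the left side of (12) is

$$x^ne^{-\alpha A'\gamma/x}=\sum_{k=0}^n\frac{x^{n-k}(-\alpha A'\gamma)^k}{k!}.\tag{14}$$

On the right side, insert (6) and expand the exponential. Invariance under $z\to e^{i\theta}z$ leaves only the terms

$$\frac{x^ja^j(1-|z|^2)^j}{j!}\ \frac{(\alpha A'z)^k\,(-a\bar z\gamma)^k}{k!^2}.$$

The circle selects $j+k=n$. Dirichlet's integral gives

$$\int_{|z|\le1}\frac{d^{2p_K}z}{\pi^{p_K}}\,(1-|z|^2)^j(\alpha A'z)^k(\bar z\gamma)^k=\frac{j!\,k!\,(\alpha A'\gamma)^k}{(j+k+p_K)!}.$$

The denominator is the same for all surviving terms and cancels the constant in (8). We recover (14).

**Convergence of (9).** Call a linear combination of the Grassmann generators *bounded* if its coefficients are bounded uniformly in the commuting parameters. We show by induction that the entries of every $\xi_K=B_K^{-1/2}\sigma_K$ are bounded. The argument for $\xi_K^\dagger$ is the same.

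Boundedness passes from a set $L'$ to a subset $L$. Indeed, if $\Pi$ is the coordinate projection, the matrix $B_L^{-1/2}\Pi B_{L'}^{1/2}$ has orthonormal rows. Every nonempty $K(v')$ lies in $K(v)\cup v$, where $v$ is its last element. So it remains to pass from $K=K(v)$ to $K\cup v$.

For anticommuting $v$, the matrix $\xi$ just acquires the column $y$. For commuting $v$, formulas (4) and (5) say

$$B_{K\cup v}=T^\dagger T,\qquad\sigma_{K\cup v}=T^\dagger\begin{pmatrix}\xi\\ \bar\eta\end{pmatrix},\qquad T=\begin{pmatrix}B_K^{1/2}&y\\0&\sqrt r\end{pmatrix}.$$

Since $B_{K\cup v}^{-1/2}T^\dagger$ is unitary, the induction is complete.

By (4) and (6), all coefficients of $A$ and of the matrices $A'$ are then bounded. Those of $\sigma,\sigma^\dagger$ are $O(\|B\|^{1/2})$. The last fraction in (7) is bounded because it is a polynomial in $A'$. For commuting $v$ we have $B_{vv}=\bar yy+r$ and $n\ge1$. Hence the decay of $F$, together with Cauchy's estimates in $A$, makes (9) absolutely convergent.

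Neither side of (9) differentiates $F$ with respect to $B$. On the left, $B\in\mathcal P$ for almost all $\Phi$, since $N\ge q_K$ for every clique. By dominated convergence it suffices to prove (9) when $F$ has compact support in $B\in\mathcal P$.

**The full supermatrix.** Let $v$ be the last flavour and $K=K(v)$. Fix all other flavours. Choose a rotation in $O_N$ or $U_N$ which brings $\Phi_K$ to the form below, and split the other rotated variables accordingly:

$$\Phi_K\to\begin{pmatrix}B_K^{1/2}\\0\end{pmatrix},\qquad\zeta_K\to\begin{pmatrix}\xi\\ \zeta_1\end{pmatrix},\qquad\psi\to\begin{pmatrix}y\\ \psi_1\end{pmatrix}.$$

The rotation preserves $D\psi$, and $\zeta_1^\dagger\zeta_1=A'$. The retained invariants containing $v$ take the form (4), with $s=\bar\psi_1\psi_1$, $\tau=\zeta_1^\dagger\psi_1$ and $\bar\tau=\bar\psi_1\zeta_1$. By (12),

$$\int D\psi\,F=\int Dy\,d\rho_v\,F.$$

The right side depends only on the retained invariants of the other flavours, because all entries of $Q_K$ are retained. This is where chordality enters. It is again entire in $A$ and continuous with compact support in the smaller open cone. Repeating the step for each flavour proves (9).

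It remains to identify (9) with (3). The matrices $A'$ are invertible for almost all parameters, since their numerical parts are polynomials in $a,z,\bar z$ and are invertible when all $z$ vanish. Taking Schur complements, and Berezinians of the triangular substitution (4)–(6), gives the following table. Constant factors are omitted in its last column.

| $v$ | $\operatorname{Sdet}Q_{K\cup v}/\operatorname{Sdet}Q_K$ | $M_{K\cup v}-M_K$ | flat form of the new entries |
|---|---|---|---|
| commuting | $r\,(1-\bar\eta A'^{-1}\eta)$ | $-\beta/2$ | $(\det B_K)^{\beta/2}\,r^{-\beta p_K/2}\,dr\,D\eta\,Dy$ |
| anticommuting | $a^{-2/\beta}$ | $1$ | $(\operatorname{Sdet}Q_K)^{-1}a^{p_K}\,da\,d^{2p_K}z\,Dy$ |

Also $\int D\eta\,e^{-w}$ is a constant times $(\det A')^{-\beta/2}$. In both cases $Dy\,d\rho_v$ is therefore a constant times the flat form of the new entries, multiplied by

$$(\operatorname{Sdet}Q_{K\cup v})^{M_{K\cup v}}\big/(\operatorname{Sdet}Q_K)^{M_K}.$$

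The product over $v$ telescopes within each site. The third fact about chordal graphs turns it into the weight in (3). This proves Theorem 1. ∎

## 4 Proof of the converse statements

Now $\beta=2$. Let $X$ be a supermatrix close to $1$, with $X_{ij}=0$ unless $i=j$ or $i\sim j$. Then

$$I_N[e^{-\operatorname{Str}XQ}]=P(X)^N,\qquad P=1/\operatorname{Sdet}X.$$

Let $\phi(X)$ consist of the retained entries of $X^{-1}$, so that $d\log P=-\operatorname{Str}(\phi\,dX)$. The differential of $\phi$ at $1$ is minus the identity, so $\phi$ is locally invertible.

Entries of $Q$ are generated by derivatives with respect to $X$. Keeping the leading order in $N$, we obtain for every polynomial $f$

$$\lim_{N\to\infty}\frac{I_{N'}[f\,e^{-N\operatorname{Str}XQ}]}{P(NX)^{N'}}=f(\phi(X))\qquad(N'=N\text{ or }N+1).\tag{15}$$

Suppose (11) holds, and apply it to $F=e^{-N\operatorname{Str}XQ}$. Let $d$ be the degree of homogeneity of $P$. By (15) at one generic numerical $X$, the sequence $b_NN^{-d}$ has a limit $\lambda\ne0$. Using (15) for general $X$ then gives

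$$P(X)=\lambda\,J(\phi(X)).\tag{16}$$

In particular, $J$ is unique up to a constant factor.

**Proof of Theorem 2.** For chordal $G$, Theorem 1 gives (10) and (11) with

$$J=\prod_j\operatorname{Sdet}Q_{C_j}\big/\operatorname{Sdet}Q_{S_j}.\tag{17}$$

Conversely, assume (11). On $Q=\phi(X)$ the quantity $\operatorname{Str}XQ$ is constant, so (16) gives $d\log J=\operatorname{Str}(X\,dQ)$. Thus the local inverse of $\phi$ is rational. We set the odd variables to zero. Being holomorphic near $Q=1$, this rational map is regular there.

Suppose $G$ has a chordless cycle $1,\dots,L$ with $L\ge4$, and let $U$ be the cyclic shift on it. Take $X=Y\otimes1$, where $Y$ is the identity outside the cycle and on the cycle equals

$$\frac{1+t^L}{(1-t^2)(1-t^L)}\,\bigl[1+t^2-t(U+U^{-1})\bigr],\qquad t\text{ small}.$$

Direct multiplication shows that the entry of $Y^{-1}$ at cyclic distance $k$ is $(t^k+t^{L-k})/(1+t^L)$. Hence $\phi(X)$ equals $1$ on the sites, vanishes on the edges outside the cycle, and equals

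$$b(t)=\frac{t+t^{L-1}}{1+t^L}$$

on the edges of the cycle. Therefore $Y_{12}/Y_{11}=-t/(1+t^2)$ is a rational function of $b(t)$. This is impossible: the former has degree $2$, while $b$ has degree $2\lfloor L/2\rfloor\ge4$. ∎

**Proof of Theorem 3.** If all components are complete, apply the formula of [1] to each of them.

Conversely, assume a closed formula exists and some component is not complete. By Theorem 2 the graph is chordal, and by (16) we may take $J$ as in (17). Choose $C_1$ in a component which is not complete. The idea is that a closed cycle would allow one more power of $\operatorname{Sdet}Q_{C_1}$ in the weight, and that the resulting Laplace transform has a pole where it must be entire.

*Regularity.* Setting the odd entries to zero in $J$ gives

$$J_0=\delta(B)\prod_j\frac{\det A_{S_j}}{\det A_{C_j}},\qquad\delta(B)=\prod_j\frac{\det B_{C_j}}{\det B_{S_j}}.$$

The irreducible polynomials $\det A_{C_j}$ do not cancel, since no separator is a maximal clique. Consider a monomial of lowest degree in the odd entries which occurs in $\omega$. Its coefficient in $J^N\omega$ is $J_0^N$ times a fixed nonzero rational function. The absence of poles for large $N$ thus forces $\det A_{C_j}\ne0$ on $\Gamma$.

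Let $\mathcal R$ be the algebra generated by the entries of $Q$ and the inverses of $\det A_K$ and $\det B_K$, where $K$ runs through the $C_j$ and $S_j$. The ratio $J^N/J_0^N$ is a polynomial in $N$ with coefficients in $\mathcal R$. Also $\delta=\prod r_v$ in the parameters (5). Starting the numbering with $K$ therefore gives

$$\delta(B)\le\det B_K\prod_{v\notin K}B_{vv}.$$

So $J_0^N$ absorbs any fixed power of $1/\det A_{S_j}$ and of $1/\det B_K$.

Consequently, for fixed $f\in\mathcal R$ and large $N$, the coefficients of $J^Nf$ are holomorphic in $A$ near $\Gamma$. Extended by zero outside $\mathcal P$, they are $C^1$ in $B$ with polynomial growth. Since $\Gamma$ has no boundary,

$$\int_{\Gamma\times\mathcal P}DQ\ \frac{\partial}{\partial Q_{uv}}\bigl(J^Nf\,e^{-\operatorname{Str}XQ}\bigr)=0\tag{18}$$

for every retained entry $Q_{uv}$.

*A Laplace transform.* Put $\nu_K=q_K-p_K$ and

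$$\omega_1=\operatorname{Sdet}Q_{C_1}\prod_j\frac{(\operatorname{Sdet}Q_{S_j})^{\nu_{S_j}}}{(\operatorname{Sdet}Q_{C_j})^{\nu_{C_j}}},\qquad\Omega_X=DQ\,J^N\omega_1\,e^{-\operatorname{Str}XQ}.$$

We compute $\Theta(X)=\int_{\Gamma\times\mathcal P}\Omega_X$ up to a constant.

For $j=k,\dots,1$ write $S=S_j$ and $T=C_j\setminus S_j$, and introduce

$$\tilde D=X_{TT}(Q_{TT}-Q_{TS}Q_S^{-1}Q_{ST}),\qquad\tilde Z=Q_S^{-1}Q_{ST}+X_{ST}X_{TT}^{-1},\qquad\tilde Z'=X_{TT}Q_{TS}+X_{TS}Q_S.$$

The terms of $\operatorname{Str}XQ$ which involve $T$ add up to

$$\operatorname{Str}(\tilde D+\tilde Z'\tilde Z)-\operatorname{Str}(X_{ST}X_{TT}^{-1}X_{TS}Q_S).$$

Before the next step we therefore delete $T$ and replace $X$ by its Schur complement. This is still supported on the graph, because $S$ is a clique.

In step $j$, the flat form of the variables $\tilde D,\tilde Z,\tilde Z'$ is that of $Q_{TT},Q_{ST},Q_{TS}$ multiplied by $(\operatorname{Sdet}X_{TT})^{\nu_{C_j}}(\operatorname{Sdet}Q_S)^{-\nu_T}$. Moreover $\operatorname{Sdet}Q_{C_j}=\operatorname{Sdet}Q_S\operatorname{Sdet}\tilde D/\operatorname{Sdet}X_{TT}$. The powers of $\operatorname{Sdet}Q_S$ cancel. The dependence on $X$ reduces to the factor $(\operatorname{Sdet}X_{TT})^{-N}$, with $N+1$ in place of $N$ for $j=1$.

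Let $\theta_X$ denote the whole substitution, and let $X'$ be the original $X$ with the sites of $C_1$ deleted. We have shown

$$\Omega_X=\Lambda(X)\ \theta_X^*\tilde\Omega,\qquad\Lambda(X)=\frac{\operatorname{Sdet}X'}{(\operatorname{Sdet}X)^{N+1}},$$

with a Berezin form $\tilde\Omega$ independent of $X$.

The inverse of $\theta_X$ is polynomial in the tilde variables. So the derivative of $\Omega_X/\Lambda$ with respect to any entry of $X$ is a Lie derivative along a vector field whose components lie in $\mathcal R$ and do not depend on $N$. Such a Lie derivative is a divergence, and by (18) its integral vanishes for large $N$. Hence $\Theta=c\Lambda$ near $X=1$, with a constant $c$.

*The contradiction.* Choose adjacent sites $i\in C_1$ and $i'\notin C_1$, and one anticommuting flavour on each. Let $X$ be the identity except for the block $\left(\begin{smallmatrix}1&\varepsilon\\ \varepsilon&x\end{smallmatrix}\right)$ on these two flavours, with small $\varepsilon\ne0$. Then

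$$\Lambda=(x-\varepsilon^2)^{N+1}/x.$$

But $\Theta$ is entire in $x$, because $\Gamma$ is compact. So $c=0$, and $\Theta$ vanishes identically near $X=1$.

Finally write $h\omega=g\omega_1$, where $g$ is a polynomial and $h$ is a nonzero polynomial in $A,B$. By (10), $I_N[h\,e^{-\operatorname{Str}XQ}]$ is a combination of derivatives of $\Theta$. For large $N$ it therefore vanishes near $X=1$. It is rational in $X$, so it vanishes identically. Now (15) gives $h\circ\phi=0$, hence $h=0$, a contradiction. ∎

**Proof of Theorem 4.** For $x\in W_{\mathbb C}$ we have $\int D\zeta\,e^{\operatorname{Tr}xA}=P(x)^N$ with $P(x)=\det x$. Equivalently, $\int D\zeta\,F(A)=P(\partial)^NF(0)$.

Assume (b). Then $W$ is a sum of simple Euclidean Jordan algebras, none of them exceptional, and $P$ is a product of powers of their determinants $\Delta$. For each simple summand we use the following result [9]. The polynomials split into irreducible components under the compact form of the structure group. These components are orthogonal both for the Fischer product $f(\partial)\bar g(0)$ and for the $L^2$ product on the Shilov boundary $\Sigma$. On each component the two products are proportional.

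The power $\Delta^k$ spans one component, and $|\Delta|=1$ on $\Sigma$. So $\Delta(\partial)^kF(0)$ is a constant times $\int_\Sigma\Delta^{-k}F$. This gives (a) with $R=P$. The Shilov boundaries are the manifolds listed in the theorem.

Assume (a). Then, for large $N$,

$$R(\partial)P^{N+1}=b_NP^N,\qquad b_N\ne0.\tag{19}$$

The argument leading to (16) applies with $\phi(x)=\pi_W(x^{-1})$. After rescaling $R$ it gives $R(\phi(x))=1/P(x)$. So $R$ is real and homogeneous of degree $p$, and $R(1)=1$.

We first locate the zeros of $R$. Let $W_+$ be the cone of positive definite matrices in $W$, and put

$$L_N(y)=\int_{W_+}e^{-\operatorname{Tr}xy}P(x)^N\,dx.$$

This function is holomorphic on the tube over the open dual cone, and it is not identically zero. The tube contains $1$. For $N\ge p$ we may integrate (19) by parts without boundary terms, which gives $R\,L_{N+1}=b_NL_N$. So $L_N$ is divisible by every power of $R$, and $R$ has no zero in the tube. By homogeneity, $s\mapsto R(1+sy)$ has only real zeros for every $y\in W$.

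Next we expand $R$. Since $R(\phi(x))=1/P(x)$, the value $\log R(1+y)$ is the stationary value of

$$\operatorname{Tr}x(1+y)-p-\log\det x$$

over $x\in W$ near $1$. Put $u=\pi_W(y^2)$. The stationary point is $x=1-y+u+O(y^3)$, and so

$$\log R(1+y)=\operatorname{Tr}y-\tfrac12\operatorname{Tr}y^2+\tfrac13\operatorname{Tr}y^3-\tfrac14\bigl(2\operatorname{Tr}u^2-\operatorname{Tr}y^4\bigr)+O(y^5).\tag{20}$$

We now use the theorem of Helton and Vinnikov [13]. It states that a real polynomial in $(s,t)$, equal to $1$ at the origin and with only real zeros on each real line through the origin, has the form $\det(1+sY_1+tY_2)$ with real symmetric $Y_1,Y_2$. Fix $y\in W$ and apply it to $R(1+sy+tu)$. Comparing logarithms by means of (20) gives

$$\operatorname{Tr}Y_2^2=\operatorname{Tr}u^2,\qquad\operatorname{Tr}Y_1^2Y_2=\operatorname{Tr}y^2u=\operatorname{Tr}u^2,\qquad\operatorname{Tr}Y_1^4=2\operatorname{Tr}u^2-\operatorname{Tr}y^4.$$

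Hence

$$0\le\operatorname{Tr}(Y_1^2-Y_2)^2=\operatorname{Tr}u^2-\operatorname{Tr}y^4=-\operatorname{Tr}(y^2-u)^2.$$

It follows that $y^2=u\in W$, which is (b). ∎
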